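# How Many Zeros Must Be Kept? The Limits of Subsampling for Rare-events Data with Sparse Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling for rare-events data rests on the principle that information is determined by the number of ones, $N_1$, so that a large multiple of $N_1$ zeros is almost as good as all of them. We show that this principle fails for inference and variable selection in sparse models with weak effects, and that no choice of sampling probabilities repairs it. With $p$ covariates, $s$ of them active, and $n$ retained zeros, the minimax error for one coefficient over all adaptive Poisson designs and all estimators has order $N_1^{-1/2}+s\log p/\sqrt{N_1n}$. The root-$N_1$ rate therefore needs order $(s\log p)^2$ zeros. Our main theorem shows that, up to logarithmic factors, $s^2$ zeros are needed under every selection rule driven by pilot estimates. The rule may be dependent or deterministic, may use many rounds, and may know the distribution of the zeros. Below this threshold the error grows at least like the fourth root of the shortfall, and this exponent is exact for Gaussian covariates. Finally, attaching one scale-invariant score to each retained observation restores the full-data rate with only $N_1$ retained zeros.

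## 1 Introduction

In rare-events data, a small number of ones (cases) is accompanied by a vast number of zeros (controls). Disease registries, genetic association studies and click logs are typical examples. They often record many covariates of which few matter, so sparse logistic regression is a natural model. The zeros account for nearly all of the computation, and the usual practice is to keep every one and a subsample of the zeros.

Wang (2020) justified this practice in fixed dimension: no efficiency is lost if the number $n$ of retained zeros satisfies $n/N_1\to\infty$. When $n/N_1$ is bounded, the variance grows by a constant factor, which nonuniform sampling reduces (Fithian and Hastie, 2014; Wang et al., 2021). Wang et al. (2026) extended this theory to sparse models of diverging dimension and introduced scale-invariant optimal probabilities. Their oracle theorems assume that every active coefficient is large enough to be detected. They recommend taking $n$ of the order of $N_1$, and they leave open both non-asymptotic analysis and the design of probabilities for variable selection.

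We ask how many zeros are needed when some active coefficients may be too small to detect. Such coefficients are individually invisible, but together they can imitate an effect of a covariate that is slightly correlated with all of them. The zeros reveal these correlations, and a subsample loses them. Table 1 gives the consequence. For example, if $s=N_1^{3/4}$ and $n=100N_1$, the best Poisson design has error of order $N_1^{-1/4}\log p$, while a large enough full data set gives $N_1^{-1/2}$.

| Design | Order of the number of retained zeros |
|---|---|
| Any adaptive Poisson design | $(s\log p)^2$ is necessary and sufficient |
| Any selection rule driven by pilot estimates | $s^2\log p/\log N_0$ is necessary |
| Uniform sampling with an attached score | $N_1$ is sufficient |

*Table 1. Zeros needed for root-$N_1$ inference when $s^2\log p\gg N_1$ and the full data contain $N_0\gtrsim(s\log p)^2$ zeros, under the conditions of Theorems 1, 2 and 4.*

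The closest results come from high-dimensional inference without subsampling. Cai and Guo (2017) showed that honest intervals in sparse linear regression with $N$ observations have length of order $N^{-1/2}+s\log p/N$, and Cai et al. (2023) treated binary outcomes. Our hard instances borrow their idea of aligning weak effects with weak correlations. Javanmard and Montanari (2018) showed that a known covariance relaxes the sparsity requirement. Chen and Zhang (2023) obtained an upper bound of the same form as our Poisson rate, for semi-supervised linear regression with a sparse linear model for the covariate of interest. In these works the analyst does not choose the observations. The efficiency bounds of Wang et al. (2021, 2026) fix the sampling design and the number of parameters. Our lower bounds range over designs and estimators together.

The main contributions are the following.

- We find the minimax rate over adaptive Poisson designs, for one coefficient and for variable selection without false positives. Optimal probabilities improve on uniform sampling by at most a constant factor in the worst case.
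- We prove a lower bound for arbitrary selection rules with many rounds of pilot estimation, and we show that its exponent is attained for Gaussian covariates.
- We construct an asymptotically normal estimator from a small subsample and one extra column, without a parametric model for the covariates.

Section 2 gives the model. Section 3 presents the limitations of subsampling, and Section 4 presents the estimator. Section 5 concludes. All proofs are in the appendix.

## 2 Background and model setup

Let $y$ be binary and $x\in\mathbb R^p$, with
$$\mathbb P(y=1\mid x)=\frac{e^{\alpha+x^{\mathrm T}\beta}}{1+e^{\alpha+x^{\mathrm T}\beta}}.$$
We condition on the responses. The data are then $N_1$ independent draws from the law $P_1$ of $x$ given $y=1$, and $N_0$ independent draws from the law $P_0$ of $x$ given $y=0$. For every value of $\alpha$,
$$r(x):=\frac{dP_1}{dP_0}(x)=\frac{e^{x^{\mathrm T}\beta}}{\mathbb E_0e^{x^{\mathrm T}\beta}} .$$
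The unknown parameter is $(P_0,\beta)$. Write $x=(w,z)$, where $w=x_1$ is the covariate of interest, and let $b=\beta_1$. Put $\sigma_j^2=\mathbb E_0x_j^2$ and $\tilde x=(1,x_1/\sigma_1,\dots,x_p/\sigma_p)^{\mathrm T}$. Fix a sufficiently large constant $C_0$.

**Assumption 1.** $\beta$ has at most $s$ nonzero entries, and $\sum_j\sigma_j^2\beta_j^2\le C_0$.

**Assumption 2.** For every unit vector $u$, $\mathbb E_0\exp\{(u^{\mathrm T}\tilde x)^2/C_0\}\le2$ and $\mathbb E_0(u^{\mathrm T}\tilde x)^2\ge1/C_0$.

**Assumption 3.** $|w|\le C_0\sigma_1$, and $v_w:=\mathbb E_1\mathrm{Var}_1(w\mid z)\ge\sigma_1^2/C_0$.

Assumptions 1 and 2 are the usual sparsity, tail and eigenvalue conditions. There is no minimal signal condition. Assumption 3 requires a bounded covariate, such as an exposure or a genotype, that is not determined by the others. It places no model on $\mathbb E_1(w\mid z)$.

Let $\mathcal P_{\rm b}$ be the class satisfying Assumptions 1–3. Let $\mathcal P_{\rm g}$ be the class with Gaussian $P_0$ satisfying Assumptions 1–2. Both classes, and the loss $\sigma_1|\hat b-b|$, are invariant under rescaling of the covariates.

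Throughout, $N_1\to\infty$, $p\ge N_1$, $N_0\ge N_1$ and $s\log p=o(N_1)$. Statements hold for all sufficiently large $N_1$. Constants $c,C$ depend only on $C_0$ and on the fixed exponents in each statement. We write $D$ for Kullback–Leibler divergence, $I$ for mutual information and $1_S$ for the indicator vector of a set $S$.

## 3 Limitations of subsampling with sparse models

### 3.1 Poisson sampling

Algorithm 1 describes Poisson sampling with arbitrary adaptive probabilities. It contains local case-control sampling and the A-, L- and P-optimal two-step procedures of Wang et al. (2026), since a uniform pilot sample can be placed first.

**Algorithm 1 (adaptive Poisson design).** Keep all the ones. For the zeros $i=1,\dots,N_0$:

1. Choose a function $\pi_i:\mathbb R^p\to[0,1]$, using the ones, the records $O_1,\dots,O_{i-1}$ and independent randomness.
2. With probability $\pi_i(x_i)$, record $O_i=x_i$. Otherwise record $O_i=\emptyset$.

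The design has size $n$ if it retains at most $n$ zeros in expectation under every parameter. The estimator may use the ones, all records and the randomness in step 1. Let $R_{\rm Poi}(n)$ be the infimum of the numbers $R$ for which some design of size $n$ and some estimator satisfy $\mathbb P(\sigma_1|\hat b-b|>R)\le1/4$ throughout $\mathcal P_{\rm b}$.

**Theorem 1.** *Let $2N_1\le n\le N_0$, and suppose $s^3\log N_0\le p^{1-\xi}$ for a fixed $\xi>0$. Then*
$$R_{\rm Poi}(n)\asymp\frac1{\sqrt{N_1}}+\frac{s\log p}{\sqrt{N_1n}},$$
*and uniform sampling attains this rate.*

Taking $n=N_0$ gives the full-data rate. Additional zeros thus keep improving the rate until there are $(s\log p)^2$ of them, which can be almost $N_1^2$.

**Corollary 1.** *In the setting of Theorem 1, impose Assumption 3 on every covariate, and let*
$$a_n=\sqrt{\frac{\log p}{N_1}}+\frac{s\log p}{\sqrt{N_1n}}.$$

1. *There is a selection rule based on uniform sampling that, with probability at least $1-2/p$, selects no inactive variable and selects every variable with $\sigma_j|\beta_j|\ge Ca_n$.*
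2. *Take any Poisson design of size $n$, and any rule whose probability of selecting some inactive variable is always at most $1/4$. Under some parameter, the rule misses a variable with $\sigma_j|\beta_j|\ge ca_n$ with probability at least $1/2$.*

**Remark 1.** These results are consistent with the oracle theorems of Wang et al. (2026), whose minimal signal condition excludes our hard instances. They also leave the usual $\ell_2$ rate intact: by Lemma 1, order $N_1$ zeros give error $\sqrt{s\log p/N_1}$ for the whole vector. The loss concerns conclusions about individual variables.

### 3.2 General subsampling designs

A Poisson design learns almost nothing from the zeros it rejects. One might hope to do better by examining all zeros before choosing any. Information-based selection (Wang et al., 2019) and balanced sampling (Deville and Tillé, 2004) work in this way. One might also alternate between fitting the model and selecting new zeros. Algorithm 2 allows all of this.

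**Algorithm 2 (general design).** A *sampler* holds all the zeros and may know $P_0$. An *analyst* holds all the ones. Both have unlimited computing power and may share randomness. At each step, the exchange so far determines which of the following happens.

1. The sampler hands over a zero of its choice, with its index and all its covariates. This happens at most $n$ times.
2. The sampler sends a bit of side information, such as a digit of a weight. This happens at most $B_0$ times.
3. The analyst sends a bit of pilot information, computed from all the ones and everything received. This happens at most $B_1$ times.

At the end, the analyst applies an arbitrary estimator or test.

An $s$-sparse pilot estimate at polynomial precision takes $O(s\log p)$ bits. An $s\times s$ matrix takes $O(s^2\log p)$ bits. Define the budget of the design and its shortfall by
$$\mathcal B=N_1+n\log N_0+B_0,\qquad \varrho=\frac{s^2\log p}{\mathcal B}.$$

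**Theorem 2.** *Fix $\xi>0$ and $0<\kappa<1/4$. Suppose $s^2+\sqrt s\,B_1\le p^{1-\xi}$ and $\varrho\to\infty$. In either $\mathcal P_{\rm b}$ or $\mathcal P_{\rm g}$, consider testing*
$$b=0\qquad\text{against}\qquad\sigma_1b\ge\varrho^{\kappa}/\sqrt{N_1}.$$
*For every general design and every test, the worst-case type I and type II error probabilities sum to at least $1-o(1)$.*

In particular, no estimator is uniformly root-$N_1$ consistent unless $\mathcal B\gtrsim s^2\log p$. When $s^2\log p\gg N_1$ and each weight takes $O(\log N_0)$ bits, this means $n\gtrsim s^2\log p/\log N_0$. Uniform sampling needs only order $(s\log p)^2$ zeros. So no such design reduces the required number of zeros by more than a factor of order $\log p\,\log N_0$.

The exponent has a simple explanation. Let $w$ have correlation of order $K^{-1/2}$ with each of $K$ covariates, and let $s$ of these have effects of order $N_1^{-1/2}$. Together they imitate a coefficient $b\asymp\Lambda/\sqrt{N_1}$, where $\Lambda=s/\sqrt K$. To notice the weak effects, the analyst must know the positions of about $(K/s)^2=s^2/\Lambda^4$ of the $K$ covariates, and each position costs $\log p$ bits. The proof shows that neither carefully chosen rows nor interaction avoids this cost.

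**Theorem 3.** *Suppose $B_0\ge s\log^2p$ and $N_0\ge N_1+Cs^2B_0\log p$. There are a general design with $n=N_1$ and $B_1=0$, and an estimator, such that throughout $\mathcal P_{\rm g}$, with probability at least $3/4$,*
$$\sigma_1|\hat b-b|\le\frac{C}{\sqrt{N_1}}\left[1+\left\{\frac{(s\log p)^2}{B_0}\right\}^{1/4}\right].$$

The procedure solves two lasso problems and randomly rounds one of the solutions. When $B_0\ge N_1\log N_0$ we have $\mathcal B\asymp B_0$, so the exponent $1/4$ in Theorem 2 cannot be increased on $\mathcal P_{\rm g}$.

## 4 Score-augmented subsampling estimator

The lower bounds leave one possibility open: the discarded zeros can be compared with the full covariate vectors of the ones before they are dropped. It suffices to record one number for each retained observation.

Our estimating equation has the doubly robust form studied by Tan (2019). That form calls for a regression of $w$ on $z$, which cannot be estimated under our assumptions. We replace it by a score $m(z)$ whose residual is nearly orthogonal to every possible pilot error. This is the balancing principle of Hirshberg and Wager (2021) and Gu et al. (2026), and it is related to multiaccuracy (Hébert-Johnson et al., 2018). The one-pass construction adapts defensive forecasting (Vovk et al., 2005), with an update in the style of Catoni (2012).

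**Algorithm 3 (score-augmented subsampling).** Retain the ones and $n\ge N_1$ uniformly chosen zeros. Split these zeros into three equal batches. Let $M\ge N_1$ further zeros be available for one scan.

1. *Scale.* Divide each covariate by its root mean square in the first batch. From now on, write $\tilde x=(1,x^{\mathrm T})^{\mathrm T}$ and $\tilde z=(1,z^{\mathrm T})^{\mathrm T}$ in these units.

2. *Pilot.* Take $N_{\rm pl}\le N_1/3$ ones and $N_{\rm pl}$ zeros from the second batch. Minimize the average logistic loss plus $\lambda\|\theta\|_1$, intercept included, with $\lambda=C_1\sqrt{\log p/N_{\rm pl}}$. Keep the $s+1$ entries largest in absolute value to obtain $\hat\theta$. Put $\hat r(x)=e^{\hat\theta^{\mathrm T}\tilde x}$ and $\epsilon=C_2\sqrt{s\log p/N_{\rm pl}}$.

3. *Score.* Let $\mathcal N$ be a minimal $p^{-1}$-net of the $2(s+1)$-sparse vectors of norm at most $\epsilon$, and let
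$$\mathcal G=\{\pm(e^{u^{\mathrm T}\tilde z}-1)/\epsilon:u\in\mathcal N\}.$$
Set $\eta=\sqrt{s\log p/M}$, $\psi(u)=1+u+u^2$, and $W_0(k)=1$ for $k\in\mathcal G\cup\{*\}$. For the scanned zeros $i=1,\dots,M$, let $m_i$ be the function
$$\sum_{g\in\mathcal G}W_{i-1}(g)\,g\big/W_{i-1}(*)$$
clipped to $[-2C_0,2C_0]$. Then set
$$X_{i,g}=\hat r(x_i)\{w_i-m_i(z_i)\}g(z_i),\qquad X_{i,*}=-\hat r(x_i)\{w_i-m_i(z_i)\}m_i(z_i),$$
and $W_i(k)=W_{i-1}(k)\psi(\eta X_{i,k})$. Attach the value of $m=M^{-1}\sum_im_i$ to each retained observation, and discard the scanned zeros.

4. *Estimate.* Put $f=w-m(z)$, and let $\mathbb P_1$ denote the average over the ones not used in the pilot. Let $\hat\mu$ be the median-of-means estimate of $\mathbb E_0(\hat rf)$ from the third batch, with $\lceil8\log(4/\gamma)\rceil$ groups. Let $\hat t$ minimize $|\Psi(t)|$ over $|t|\le2\epsilon$, where
$$\Psi(t)=\mathbb P_1(fe^{-tw})-\hat\mu .$$
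Return $\hat b=\hat\theta_w+\hat t$ and $\hat V=\mathbb P_1(f-\mathbb P_1f)^2/\{\mathbb P_1(wf)\}^2$, converted to the original units.

The constants $C_1,C_2$ depend only on $C_0$. Step 1 makes the score scale-invariant and the estimator scale-equivariant.

**Theorem 4.** *Suppose $s\log p=o(N_{\rm pl})$. Uniformly over $\mathcal P_{\rm b}$, the following hold.*

1. *Error bound: for $p^{-2}\le\gamma\le1/2$, with probability at least $1-\gamma$,*
$$\sigma_1|\hat b-b|\le C\left\{\sqrt{\frac{\log(1/\gamma)}{N_1}}+\frac{s\log p}{\sqrt{N_{\rm pl}M}}\right\}.$$
2. *Asymptotic normality: if $\gamma$ is fixed, $N_{\rm pl}=o(N_1)$, $N_1=o(n)$ and $N_1(s\log p)^2=o(N_{\rm pl}M)$, then*
$$\sqrt{N_1/\hat V}\,(\hat b-b)\rightsquigarrow N(0,1),\qquad\hat V\le\{1+o_P(1)\}/v_w .$$

**Remark 2.** A pilot size satisfying part 2 exists whenever $(s\log p)^2=o(M)$. If $\mathbb E_1(w\mid z)$ is affine, then $1/v_w$ is the first diagonal entry of $\mathrm{Cov}_1(x)^{-1}$. This is the full-data variance of the fixed-dimensional theory (Wang, 2020). In part 1, the choices $n=N_1$, $N_{\rm pl}\asymp N_1$ and $M\asymp N_0$ attain the full-data rate of Theorem 1.

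## 5 Conclusion and limitations

When a sparse model may contain weak effects, the number of zeros needed for inference is governed by $\max(N_1,s^2)$ up to logarithmic factors. Better probabilities, dependent selection and repeated pilot estimation do not change this. A score computed from the discarded zeros does.

The results have the following limitations.

- The lower bounds are worst-case statements and require $p$ to be polynomially larger than $s$. Theorem 2 does not cover designs that pass full $p$-dimensional summaries between the two classes.
- For general designs, the threshold is determined only up to logarithmic factors. We prove that the exponent $1/4$ is attained only for Gaussian covariates.
- Algorithm 3 needs an upper bound on $s$, and its dictionary is exponentially large. It establishes what is statistically possible and is not a practical implementation. We report no numerical experiments.
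- The logistic model is assumed to be correct.

## Appendix A. Details of mathematical proofs

### A.1 Scaling and the pilot estimator

By Bernstein's inequality, with probability at least $1-p^{-3}$ every scale in step 1 of Algorithm 3 is within a factor of two of $\sigma_j$. In the proofs of upper bounds we condition on such a first batch and work in the new units. The assumptions then hold with modified constants, and $|w|\le2C_0$ on $\mathcal P_{\rm b}$.

Write $r=e^{\theta^{\mathrm T}\tilde x}$. Jensen's inequality and Assumption 2 bound the intercept, so $\|\theta\|\le C$. For bounded $u$, all fixed moments of $u^{\mathrm T}\tilde x$ and $e^{u^{\mathrm T}\tilde x}$ under $P_0$ are bounded. By the Cauchy–Schwarz inequality, $\tilde x$ is also sub-Gaussian under $P_1$.

**Lemma 1.** *Under Assumptions 1–2, if $s\log p=o(N_{\rm pl})$, then with probability at least $1-p^{-3}$ the vector $\Delta=\theta-\hat\theta$ is $2(s+1)$-sparse and satisfies $\|\Delta\|\le\epsilon$.*

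*Proof.* We use the convexity argument of van de Geer (2008). Let $\hat R$ be the empirical loss and $R$ its mean. The gradient of $R$ vanishes at $\theta$, because $dP_1=r\,dP_0$. For bounded $\theta'$, the Hessian at $\theta'$ is bounded below: restrict its $P_0$ part to $|\theta'^{\mathrm T}\tilde x|\le C$ and use the fourth moment bound. Hence $R(\theta+u)-R(\theta)\ge c_1\|u\|^2$ for $\|u\|\le1$.

Put $s'=s+1$, $a=7\lambda\sqrt{s'}/c_1$ and
$$\mathcal U=\{u:\|u\|\le a,\ \|u\|_1\le8\sqrt{s'}a\}.$$
The loss is 1-Lipschitz in the linear predictor. Apply symmetrization and contraction to exponential moments (Ledoux and Talagrand, 1991, Theorem 4.12), followed by a union bound over coordinates. For large $C_1$, with probability at least $1-p^{-3}$,
$$\sup_{u\in\mathcal U}|(\hat R-R)(\theta+u)-(\hat R-R)(\theta)|\le4\lambda\sqrt{s'}a .$$
Also $\|\theta+u\|_1-\|\theta\|_1\ge\|u\|_1-2\sqrt{s'}\|u\|$. The penalized objective at $\theta+u$ therefore exceeds its value at $\theta$ by at least
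$$c_1\|u\|^2+\lambda\|u\|_1-6\lambda\sqrt{s'}a,$$
which is positive on the boundary of $\mathcal U$. By convexity, every minimizer lies in $\theta+\mathcal U$. Keeping its $s'$ largest entries at most doubles the error. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

The upper bound follows from Theorem 4. Keep $n$ zeros uniformly, use half of them for the scan, and take $N_{\rm pl}=\lfloor N_1/3\rfloor$.

For the lower bound of order $N_1^{-1/2}$, let $P_0$ be uniform on $\{-1,1\}^p$. Compare $\beta=0$ with $\beta=(0.1N_1^{-1/2},0,\dots,0)$. The full-data laws are within $0.05$ in total variation. It remains to obtain the second term.

**Construction.** Choose $s$ disjoint blocks of $d=\lfloor(p-1)/s\rfloor$ coordinates of $z$. Define $\tau\le t$ by $n\tau^2=N_1t^2=c_2\log p$, where $c_2$ is small. For a set $S$ with at most one index in each block, let $P_0$ have density
$$\prod_{j\in S}(1+\tau wz_j)$$
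relative to the uniform law on the cube. Give each $z_j$, $j\in S$, the coefficient $\operatorname{artanh}t$, and put $b=(s-|S|)\operatorname{artanh}(\tau t)$. All other coefficients are zero.

Since $(1+\tau wz_j)(1+tz_j)=1+\tau tw+(t+\tau w)z_j$, the law of $w$ under $P_1$ is the same for every $S$. Given $w$, the $z_j$ are independent under $P_1$. Their means are zero for $j\notin S$ and, for $j\in S$,
$$\mu_w=\frac{t+\tau w}{1+\tau tw},\qquad|\mu_w|\le3t.$$

These parameters belong to $\mathcal P_{\rm b}$. Indeed $s\tau^2\le st^2\to0$, which gives Assumption 1. Under $P_0$,
$$u^{\mathrm T}\tilde x=u_0+\Big(u_w+\tau\sum_{j\in S}u_j\Big)w+\sum_ju_j\{z_j-\mathbb E_0(z_j\mid w)\}.$$
The three terms are orthogonal, and the summands of the last are bounded and conditionally independent. This gives Assumption 2. The conditional log odds of $w$ under $P_1$ is $2b+2\operatorname{artanh}(\tau)\sum_{j\in S}z_j$, which tends to zero in $L_2(P_1)$. Together with $|\mu_w|\le 3t$, this gives Assumption 3 for every covariate.

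**Adding one block.** For now, modify the design so that it stops retaining zeros once it has $20n$. Fix $S$ inside the first $l-1$ blocks, and take expectations under its law. For $j$ in block $l$, let $L_{j,i}$ be the likelihood ratio of $S\cup\{j\}$ to $S$, based on the ones and $O_1,\dots,O_i$. Then $L_{j,0}$ is the product of $1+\mu_wz_j$ over the ones. These variables are uncorrelated in $j$, have mean one, and satisfy $\mathbb EL_{j,0}^2\le e^{9N_1t^2}$.

Condition on the past at step $i$, and write $\bar\pi_i=\mathbb E_0\pi_i$. Every $h$ with $\mathbb E_0h=0$ satisfies
$$\mathbb E\{\mathbb E(h\mid O_i)\}^2\le2\mathbb E_0(\pi_ih^2)+2\bar\pi_i\mathbb E_0h^2. \tag{1}$$
If $\bar\pi_i>1/2$, this follows from Jensen's inequality. Otherwise the left side equals $\mathbb E_0(\pi_ih^2)+\{\mathbb E_0(\pi_ih)\}^2/(1-\bar\pi_i)$, and the Cauchy–Schwarz inequality applies.

The one-step ratio is $\ell=1+\tau\mathbb E(wz_j\mid O_i)$. It is at least $1/2$, and (1) gives $\mathbb E\ell^2\le1+4\tau^2\bar\pi_i$. With $\omega=1-20\tau^2$, it follows that
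$$\mathbb E\big(\ell^2\omega^{1\{O_i\ne\emptyset\}}\big)\le1+4\tau^2\bar\pi_i-5\tau^2\bar\pi_i=1-\tau^2\bar\pi_i .$$
Let $k_i\le20n$ count the retained zeros. Then $L_{j,i}^2\omega^{k_i}$ is a supermartingale, and summing its expected decrements gives
$$\max_i\mathbb EL_{j,i}^2\le\Gamma,\qquad\tau^2\sum_i\mathbb E(L_{j,i-1}^2\bar\pi_i)\le\Gamma,\qquad\Gamma:=\omega^{-20n}e^{9N_1t^2}. \tag{2}$$
Choose $c_2$ so that $\Gamma\le p^{\xi/2}$.

The average $\bar L_i=d^{-1}\sum_jL_{j,i}$ is a martingale. Its increment is $\mathbb E(h\mid O_i)$ with $h=\tau d^{-1}\sum_jL_{j,i-1}wz_j$. Given the past, $h$ is a Rademacher sum with variance $v_i=\tau^2d^{-2}\sum_jL_{j,i-1}^2$. Splitting at $h^2=8v_i\log N_0$ and using Hoeffding's inequality gives
$$\mathbb E_0(\pi_ih^2)\le Cv_i(\bar\pi_i\log N_0+N_0^{-1}).$$
By (1), (2) and orthogonality of martingale increments,
$$\mathbb E(\bar L_{N_0}-1)^2\le C\Gamma\log N_0/d .$$

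**Conclusion.** Add one uniformly random index from each block in turn. By convexity and the triangle inequality, the law for $S=\emptyset$ and the final mixture differ in total variation by at most
$$Cs\sqrt{\Gamma\log N_0/d}\le Cp^{-\xi/4}.$$
The original and modified designs agree on the observable event that fewer than $20n$ zeros are retained. Under $S=\emptyset$, this event has probability at least $0.95$. For the original design, the distance is therefore at most $0.05+o(1)$.

The mixture has $b=0$, while $S=\emptyset$ has $b\ge s\tau t=c_2s\log p/\sqrt{N_1n}$. An estimator accurate to a third of this gap with probability $3/4$ would force a total variation distance of at least $1/2$. This proves Theorem 1.

For part 1 of Corollary 1, apply Theorem 4 to each coordinate with $\gamma=p^{-2}$. Threshold the standardized estimates at a large multiple of $a_n$.

For part 2, the comparison above gives the second term of $a_n$. For the first term, take $P_0$ uniform. Compare $\beta=0$ with a single coefficient $\frac12\sqrt{\log p/N_1}$ at a uniformly random position. The $\chi^2$ divergence of the full data is at most $p^{-3/4}$. The rule selects nothing with probability at least $3/4$ under $\beta=0$, and hence with probability at least $3/4-o(1)$ under the mixture. ∎

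### A.3 Proof of Theorem 2

We first bound what an interactive exchange can reveal. The reduction to a difference of mutual informations, and its tensorization, follow Hadar et al. (2019). The pointer structure resembles the index gadget of Göös et al. (2017). The one-block estimate below supplies the factor $1/\log d$ and the asymmetry between the two parties.

Under $P$, let $(T_l,E_l,Y_l)$, $l=1,\dots,K$, be independent copies of the following. The pointer $T_l$ is uniform on $\{1,\dots,d\}$. The variable $E_l$ is an independent Bernoulli$(\delta)$ variable, with $\delta\le1/2$. Given these, $Y_l\sim N(E_le_{T_l},I_d)$.

Let $\Pi$ depend on these variables only through $(T,Y)$, with a conditional density of the form $F_0(T,\Pi)F_1(Y,\Pi)$. Let $Q$ be the same model with $\delta=0$. Put $I_0=I_P(T;\Pi\mid Y)$ and $I_1=I_P(Y;\Pi\mid T)$.

**Lemma 2.** *For $H\ge1$, $q>0$ and $0<\zeta<1$ with $\zeta\log d\ge2$,*
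$$D(P_{\Pi,Y}\|Q_{\Pi,Y})\le C_q\delta^2\left\{\frac{H^2(I_0+K\delta)}{\zeta\log d}+H^2d^{\zeta-1}(I_1+K)+KH^{-q}\right\}.$$

*Proof.* **An identity.** Suppose two laws of $(X,Y,R)$ satisfy $dP/dQ=L(X,Y)$, and $X,Y$ are independent given $R$ under $Q$. Bayes' formula gives
$$I_P(X;Y\mid R)=\mathbb E_P\log\frac{L\,\mathbb E_Q(L\mid R)}{\mathbb E_Q(L\mid R,X)\,\mathbb E_Q(L\mid R,Y)} .$$
Writing $D_Z=D(P_Z\|Q_Z)$, we obtain
$$\mathbb E_P\log L-I_P(X;Y\mid R)=D_{R,X}+D_{R,Y}-D_R. \tag{3}$$
The right side lies between $D_{R,Y}$ and $D_{R,X}+D_{R,Y}$.

**Reduction to one block.** In our model $L=\prod_lL_l$, where $L_l=1+\delta h_l$, $h_l=h(Y_{l,T_l})$ and $h(y)=e^{y-1/2}-1$. The factorization makes $T$ and $Y$ independent given $\Pi$ under $Q$. Let $R_l=(\Pi,T_{<l},Y_{>l})$. The chain rule gives
$$I_P(T;Y\mid\Pi)\ge\sum_lI_P(T_l;Y_l\mid R_l).$$
Together with (3), this yields
$$D(P_{\Pi,Y}\|Q_{\Pi,Y})\le\sum_l\{\mathbb E_P\log L_l-I_P(T_l;Y_l\mid R_l)\}.$$

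Let $Q_l=P(\cdot\mid E_l=0)$, so that $dP/dQ_l=L_l$ for the variables $(T,Y,\Pi)$. Given $R_l$, the $Q_l$-density is a function of $T_{\ge l}$ times a function of $Y_{\le l}$. Hence $T_l$ and $Y_l$ are conditionally independent under $Q_l$. Apply (3) again and use $D\le\chi^2$:
$$D(P_{\Pi,Y}\|Q_{\Pi,Y})\le\delta^2\sum_l\mathbb E_{Q_l}\Big[\mathbb E_{Q_l}(h_l\mid R_l,T_l)^2+\mathbb E_{Q_l}(h_l\mid R_l,Y_l)^2\Big]. \tag{4}$$

**One block.** Let $g$ be $\min(h,H)$, centered under $N(0,1)$. Then $|g|\le2H$. Since $h$ has all moments, $\mathbb E(h-g)^2\le C_qH^{-q}$. Conditional expectation contracts $L_2$, so replacing $h$ by $g$ in (4) costs a factor of two and the last term of the lemma.

Fix $R_l$. Let $a$ and $\nu$ be the conditional laws of $T_l$ and $Y_l$ under $Q_l$. Let $D_a$ and $D_\nu$ be their divergences from the uniform law and from $N(0,I_d)$. The two conditional second moments in (4), with $g$ in place of $h$, are
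$$A_1=\sum_ja_j\{\mathbb E_\nu g(y_j)\}^2,\qquad A_2=\mathbb E_\nu\Big\{\sum_ja_jg(y_j)\Big\}^2 .$$

Let $\mathcal H=\{j:a_j>d^{\zeta-1}\}$. Every summand of $D_a=\sum_j\{a_j\log(da_j)-a_j+1/d\}$ is nonnegative, so
$$a(\mathcal H)\le2D_a/(\zeta\log d).$$
Pinsker's inequality and superadditivity of divergence from a product law give $\sum_j\{\mathbb E_\nu g(y_j)\}^2\le8H^2D_\nu$.

Under $N(0,I_d)$, the variable $G=\sum_{j\notin\mathcal H}a_jg(y_j)$ is sub-Gaussian with variance proxy $v=4H^2d^{\zeta-1}$. Thus $\mathbb Ee^{G^2/(4v)}\le\sqrt2$. The variational formula for divergence then gives $\mathbb E_\nu G^2\le4v(D_\nu+1)$. Splitting both sums over $\mathcal H$ and its complement, we get
$$A_1+A_2\le CH^2\left\{\frac{D_a}{\zeta\log d}+d^{\zeta-1}(D_\nu+1)\right\}. \tag{5}$$

**Summation.** Because $P(E_l=0)\ge1/2$,
$$\mathbb E_{Q_l}D_a=I_{Q_l}(T_l;R_l)\le2I_P(T_l;R_l\mid E_l)\le2I_P(T_l;\Pi,Y,E\mid T_{<l}).$$
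The sum over $l$ is at most
$$2I_P(T;Y\mid E)+2I_P(T;\Pi\mid Y,E)\le K\delta+2I_0 .$$
Here each block with $E_l=1$ has divergence $1/2$ from pure noise, and $\Pi$ is independent of $E$ given $(T,Y)$.

In the same way, $\mathbb E_{Q_l}D_\nu\le2I_P(Y_l;\Pi,T,E\mid Y_{>l})$, and these terms sum to at most $K\delta+2I_1$. Substituting into (5) and (4) proves the lemma. ∎

We now prove the theorem.

**Construction.** Fix $\kappa<\kappa'<1/4$ and put
$$\Lambda=\varrho^{\kappa'},\quad K=\Big\lceil\frac{s^2}{\Lambda^2}\Big\rceil,\quad d=\Big\lfloor\frac{p-1}K\Big\rfloor,\quad\tau=\frac1{2\sqrt K},\quad t=\frac1{\sqrt{2N_1}},\quad\delta=\frac s{2K}.$$
Since $\mathcal B\ge N_1\ge s\log p$, we have $\varrho\le s$. Hence $s\to\infty$, $\Lambda^2\le\sqrt s$, $\delta\to0$ and $\log d\asymp\log p$. The value $b^*=\tau ts/2$ has order $\Lambda/\sqrt{N_1}$, so it eventually exceeds $\varrho^\kappa/\sqrt{N_1}$.

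Take $K$ disjoint blocks of $d$ coordinates of $z$, and let $T$ contain one uniform index from each. Under $P_0$, let $w$ be a fair sign (for $\mathcal P_{\rm b}$) or standard normal (for $\mathcal P_{\rm g}$), and let
$$z\mid w\sim N(\tau w1_T,I).$$
Take $\beta=(b,t1_S)$ with $S\subseteq T$. Under $P_1$, the law of $w$ is tilted by $e^{(b+\tau t|S|)w}$, and
$$z\mid w\sim N(\tau w1_T+t1_S,I).$$

The null prior has $b=0$ and includes each element of $T$ in $S$ independently with probability $\delta$. The alternative prior has $b=b^*$ and $S=\emptyset$.

Assumption 1 holds when $|S|\le s$, an event of probability $1-o(1)$. Assumption 2 holds because $\|\tau1_T\|=1/2$. For binary $w$, its conditional log odds under $P_1$ is $2(b+\tau1_T^{\mathrm T}z)$. This has a bounded second moment, which gives Assumption 3. It therefore suffices to show that the analyst's observations under the two priors have total variation distance $o(1)$.

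**Reduction to Lemma 2.** In the null prior, replace $b=0$ by $b=b^*-\tau t|S|$. This changes only the law of $w$ among the ones. The average divergence of the full data is at most $N_1\tau^2t^2\,\mathrm{Var}(|S|)/2\le s/K\to0$. After the change, $w$ has the same law under both priors and is independent of $(T,S)$.

For each one, write $z_i=U_i+V_i$, with conditionally independent parts
$$U_i\sim N(\tau w_i1_T,I/2),\qquad V_i\sim N(t1_S,I/2).$$
Reveal both parts to the analyst. Then $Y=\sqrt{2N_1}\,\bar V$, restricted to the blocks, has law $N(1_S,I)$. The rest of the $V_i$ is independent noise with the same law under both priors. Condition on this noise and on the randomness of the design.

Let $\Pi$ consist of all pairs $(w_i,U_i)$ and the whole exchange. We may assume that no zero is handed over twice. The density of $\Pi$ given $(T,Y)$ is the product of:

- the densities of the pairs $(w_i,U_i)$ and of the transferred rows;
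- the probability, over the remaining zeros, that the sampler makes the recorded moves;
- the indicator that the analyst makes the recorded moves.

Apart from $\Pi$, the first two factors depend only on $T$, and the third depends only on $Y$. We are thus in the setting of Lemma 2, with $P$ the modified null and $Q$ the alternative. The analyst's decision is a function of $(\Pi,Y)$.

**The information bounds.** Given $T$, the zeros and the pairs $(w_i,U_i)$ are independent of $Y$. Given all of these, $\Pi$ is determined by the analyst's bits. Hence $I_1\le B_1$.

To bound $I_0$, compare the law of $\Pi$ given $(T,Y)$ with a reference law that does not depend on $T$. In the reference law, $U_i\sim N(0,I/2)$, the sampler's bits and indices are uniform, the rows are drawn with $\tau=0$, and the analyst follows the design.

The pairs $(w_i,U_i)$ contribute $N_1\mathbb E_1w^2/4\le N_1$ to the divergence. The bits and indices contribute at most $B_0+n\log N_0$, because the second factor above is at most one.

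Let $\ell_T$ be the likelihood ratio of one zero relative to $\tau=0$. Then $\mathbb E_0\ell_T=\mathbb E_0e^{w^2/4}\le2$. However the rows are chosen, they contribute at most
$$n\,\mathbb E\max_{i\le N_0}\{\log\ell_T(x_i)\}_+\le n\log(1+2N_0).$$
Therefore $I_0\le C\mathcal B$.

**Conclusion.** Apply Lemma 2 with $\zeta=\xi/2$, $H=\varrho^\varepsilon$ and $q=1/\varepsilon$, where $0<2\varepsilon<\min(1-4\kappa',\xi/2)$. Since $\delta^2\asymp\Lambda^4/s^2$ and $K\delta\le\mathcal B$, the divergence is at most a constant times
$$\varrho^{2\varepsilon+4\kappa'-1}+\varrho^{2\varepsilon}p^{\xi/2-1}(\sqrt s\,B_1+s^2)+\varrho^{2\kappa'-1}.$$
Each term tends to zero; for the second, use $\varrho\le p$. The bound is uniform in the randomness on which we conditioned. Pinsker's inequality completes the proof. ∎

### A.4 Proof of Theorem 3

The sampler hands over the first $N_1$ zeros, and both parties rescale as in step 1 of Algorithm 3. In these units $P_0=N(\mu,\Sigma)$ and $P_1=N(\mu+\Sigma\beta,\Sigma)$, with the eigenvalues of $\Sigma$ in $[c,C]$.

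**The sampler.** Put $\vartheta=(s^2B_0)^{-1/4}$, and let $\hat\Sigma$ be the sample covariance of the other zeros. By Bernstein's inequality, with probability $1-o(1)$ all entries of $\hat\Sigma-\Sigma$ are at most $c_3\vartheta^2$ in absolute value. The constant $c_3$ can be made small by enlarging $C$ in the condition on $N_0$.

Let $v$ minimize $v^{\mathrm T}\hat\Sigma v/2+\vartheta\|v_{-1}\|_1$ subject to $v_1=1$. Comparison with $e_1$ gives $\|v\|_1\le C/\vartheta$ and $v^{\mathrm T}\hat\Sigma v\le C$. It follows that $|v^{\mathrm T}(\hat\Sigma-\Sigma)v|\le Cc_3$. Hence $\|v\|\le C$ and $v^{\mathrm T}\hat\Sigma v\ge c$. The optimality conditions give
$$\|(\hat\Sigma v)_{-1}\|_\infty\le\vartheta,\qquad(\hat\Sigma v)_1=v^{\mathrm T}\hat\Sigma v+\vartheta\|v_{-1}\|_1\ge c .$$
So $u=v/(\hat\Sigma v)_1$ satisfies
$$\|\Sigma u-e_1\|_\infty\le C\vartheta,\qquad\|u\|_1\le C/\vartheta,\qquad\|u\|\le C.$$

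Round each $u_j$ independently and without bias to an adjacent multiple of $h=C_3\log p/(\vartheta B_0)$, obtaining $\tilde u$. Then $\mathrm{Var}(\tilde u_j)\le\min(h^2,h|u_j|)$ and $\mathbb E\|\tilde u/h\|_1=\|u\|_1/h$. An integer vector of $\ell_1$ norm $k$ can be written with $O(1+k\log p)$ bits. For large $C_3$, Markov's inequality shows that $\tilde u$ fits in $B_0$ bits with probability at least $0.99$. The sampler sends it if it fits.

**The analyst.** Compute the pilot slope $\hat\beta$ with $N_{\rm pl}=\lfloor N_1/3\rfloor$. Let $\bar x_1$ be the mean of the other ones. Let $\bar x_0$ and $\tilde\Sigma$ be the mean and unbiased sample covariance of the third batch of zeros. Set
$$\hat b=\hat\beta_1+\tilde u^{\mathrm T}(\bar x_1-\bar x_0-\tilde\Sigma\hat\beta).$$
With $\Delta=\beta-\hat\beta$,
$$\hat b-b=(\Sigma u-e_1)^{\mathrm T}\Delta+(\tilde u-u)^{\mathrm T}\Sigma\Delta+Z,$$
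where $Z$ is conditionally centered with variance at most $C\|\tilde u\|^2/N_1$. Also $\mathbb E\|\tilde u\|^2\le C(1+h/\vartheta)$. On the event of Lemma 1, the conditional mean of $N_1(\hat b-b)^2$ is at most
$$C\left\{\vartheta^2s^2\log p+h^2s\log p+1+h/\vartheta\right\}\le C\left\{1+\frac{s\log p}{\sqrt{B_0}}\right\}.$$
The last step uses $B_0\ge s\log^2p$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 4

Condition on the scaling and on a pilot satisfying Lemma 1.

**Lemma 3.** *With probability at least $1-p^{-3}$,*
$$\max_{g\in\mathcal G}|\mathbb E_0(\hat rfg)|\le C\eta,\qquad\mathbb E_0(\hat rfm)\ge-C\eta .$$

*Proof.* The fourth moments of $\hat r$ and of every $g\in\mathcal G$ are bounded, and so are $w$ and $m_i$. Hence the conditional second moments of all $X_{i,k}$ are at most a constant $v$. Let $\mu_{i,k}$ denote their conditional means.

Let $m_i^\circ$ be the function in step 3 before clipping. Clipping is projection onto an interval containing $w_i$, so
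$$\sum_kW_{i-1}(k)X_{i,k}=W_{i-1}(*)\,\hat r(x_i)\{w_i-m_i(z_i)\}\{m_i^\circ(z_i)-m_i(z_i)\}\le0 .$$
Consequently $\mathbb E\sum_kW_M(k)\le(|\mathcal G|+1)e^{M\eta^2v}$.

Next, $\psi>0$ and $\psi(u)\psi(-u)=1+u^2+u^4\ge1$, so $1/\psi(u)\le1-u+u^2$. It follows that, for each $k$,
$$\mathbb E\Big[W_M(k)^{-1}\exp\Big(\eta\sum_i\mu_{i,k}-M\eta^2v\Big)\Big]\le1 .$$

Put $\ell=\log\{2p^3(|\mathcal G|+1)\}$. A volume bound for the net gives $\ell\le Cs\log p$. Apply Markov's inequality to both expectations and take a union bound. With probability at least $1-p^{-3}$, for all $k$,
$$\frac1M\sum_i\mu_{i,k}\le2\eta v+\frac{2\ell}{\eta M}\le C\eta .$$
For $k=g$, the left side equals $\mathbb E_0(\hat rfg)$, and $\mathcal G$ is symmetric. For $k=*$, use the concavity of $m\mapsto(w-m)m$. ∎

**The bias.** Split $\Delta$ into its $w$ entry $\Delta_w$ and the remaining vector $\Delta_z$. Since $re^{-\Delta_ww}=\hat re^{\Delta_z^{\mathrm T}\tilde z}$,
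$$\mathbb E_1(fe^{-\Delta_ww})-\mathbb E_0(\hat rf)=\mathbb E_0\{\hat rf(e^{\Delta_z^{\mathrm T}\tilde z}-1)\}. \tag{6}$$
Replacing $\Delta_z$ by its nearest point in $\mathcal N$ changes the right side by at most $C/p$. By Lemma 3, the absolute value of (6) is therefore at most $C(\epsilon\eta+1/p)$.

Apply Hoeffding's inequality to the ones and the median-of-means bound to the zeros. With probability at least $1-\gamma/2$,
$$|\Psi(\Delta_w)|\le C\Big\{\sqrt{\log(1/\gamma)/N_1}+\epsilon\eta\Big\}. \tag{7}$$

**The slope.** We have $wf=f^2+fm$ and $\mathbb E_0|r-\hat r|\le C\epsilon$. Lemma 3 then gives
$$J:=\mathbb E_1(wf)\ge\mathbb E_1f^2-C(\epsilon+\eta),\qquad\mathbb E_1f^2\ge\mathrm{Var}_1(f)\ge v_w\ge c. \tag{8}$$
Since $w$ and $f$ are bounded, with probability at least $1-p^{-3}$,
$$\sup_{|t|\le2\epsilon}|\Psi'(t)+J|\le C\big(\epsilon+\sqrt{\log p/N_1}\big)=o(1). \tag{9}$$
By definition, $|\Psi(\hat t)|\le|\Psi(\Delta_w)|$. Hence
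$$|\hat b-b|=|\hat t-\Delta_w|\le C|\Psi(\Delta_w)|.$$
Now use (7) and $\epsilon\eta=C_2s\log p/\sqrt{N_{\rm pl}M}$. The total failure probability is at most $4p^{-3}+\gamma/2\le\gamma$. This proves part 1.

**Normality.** Under the conditions of part 2, both (6) and the error of $\hat\mu$ are $o_P(N_1^{-1/2})$. Since $\sqrt{N_1}\,\epsilon\to\infty$, (8) and (9) show that $\Psi$ has a root in $[-2\epsilon,2\epsilon]$ with probability tending to one. Therefore
$$\sqrt{N_1}(\hat b-b)=J^{-1}\sqrt{N_1}\,(\mathbb P_1-\mathbb E_1)(fe^{-\Delta_ww})+o_P(1).$$
Given the pilot and the score, the summands are independent and bounded. Their variance is $\mathrm{Var}_1(f)+o(1)$, which is bounded away from zero, and their number is $N_1\{1-o(1)\}$. Also $\hat V=\mathrm{Var}_1(f)/J^2+o_P(1)$. The Berry–Esseen theorem gives the normal limit uniformly over the class. Finally, (8) yields
$$\frac{\mathrm{Var}_1(f)}{J^2}\le\frac{1+o(1)}{\mathbb E_1f^2}\le\frac{1+o(1)}{v_w}. \qquad∎$$
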